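# Differential Privacy as Resilience of Mutual Information: A Coding Theorem for Positive Mixing Sources and a Sharp Factor of Two in General

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the smallest pure differential privacy risk at which a trusted curator can publish a long database within a given distortion, when the records form a stationary process on a finite alphabet. We compare this risk with a min-max expression in Shannon information. The publisher chooses a reproduction, and an adversary who sees it edits the database to destroy as much mutual information as possible per edited record. The two quantities are equal, for every bounded single-letter distortion measure, if the source is absolutely regular and no letter is ruled out by the other records. This covers irreducible hidden Markov sources with positive emission probabilities. For every stationary source they are within a factor of two, and the min-max expression is exactly the risk attainable after an arbitrarily small change of the source. The factor of two is sharp. In particular, the optimal privacy risk is a discontinuous function of the source, even at a sequence of fair bits each written twice.**

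## I. Introduction

Organizations that publish sanitized records rarely hold independent ones. Neighboring households resemble each other, as do successive readings from a power meter. A publisher can use this dependence to reconstruct one record from others, so the best tradeoff between privacy and accuracy depends on the joint law of the whole database.

When privacy loss is measured by mutual information [2], this tradeoff is Shannon's rate-distortion function, for which there is a theory covering sources with memory. Differential privacy [3] instead bounds a likelihood ratio for every output and every pair of neighboring databases. Sarwate and Sankar [1] proposed comparing the two notions under a common distortion constraint. For memoryless binary sources and channels they found the optimal risk $\log\frac{1-D}{D}$ at every nontrivial Hamming distortion $D$. Kalantari, Sankar and Sarwate [4] treated larger alphabets.

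Several inequalities connect the two notions. Differential privacy bounds mutual information [5]. A constraint on conditional mutual information lies between pure and approximate differential privacy [6]. Optimal rate-distortion channels are differentially private [7], and in a range of Hamming distortions their risk is within a prior-dependent additive term of the optimum [8]. Mechanisms for Markov data have been designed under related privacy models [9], [10]. We know of no earlier exact expression for the optimal risk of sources with memory in terms of information rates.

Is there such an expression? Is the optimal risk insensitive to small errors in the source model, as Shannon's function is? We answer both questions for stationary finite-alphabet sources and a trusted curator. Our main result is that for *positive mixing* sources, defined in Section II-D, the optimal risk is

$$
\min_{Y:\ \mathbb E d(X_0,Y_0)\le D}\ \ \sup_{X'}\ \frac{\bar I(X;Y)-\bar I(X';Y)}{\mathbb P(X_0\ne X_0')}. \tag{1}
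$$

Here $\bar I$ is the mutual information rate, all processes are jointly stationary, and the edited database $X'$ may depend on the release $Y$. Information-theoretic privacy limits how much information is released. Differential privacy limits how quickly edits can destroy that information.

The difficulty is that information rates do not see factors $e^{o(n)}$ in a likelihood, while differential privacy requires a fixed bound on every input. Normalizing, as in the exponential mechanism [11] and the extension theorem of [12], doubles the risk. General conversions from robustness to privacy [13], [14] also lose at least constant factors. For positive mixing sources we avoid any loss.

For arbitrary stationary sources we show that the risk is between (1) and twice (1), and that (1) is exactly the risk attainable after a vanishing perturbation of the source. We then give hidden Markov sources with forbidden patterns for which the ratio approaches two. Sarwate and Sankar observed that the optimal risk is discontinuous in the distortion. These examples show that it is also discontinuous in the source.

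## II. Problem models

Notation: the alphabets $\mathcal X$ and $\mathcal Y$ are finite, $|\mathcal X|\ge2$, and logarithms are natural. We write $x^n=(x_1,\dots,x_n)$, and $d_H$ is the unnormalized Hamming distance. A *source* $\mu$ is the law of a stationary process $X=(X_i)_{i\in\mathbb Z}$ on $\mathcal X$. Entropy and mutual information rates are denoted by $\bar H$ and $\bar I$. The infimum of an empty set is $\infty$.

We often cut $\mathbb Z$ into blocks of length $n$ at a uniformly random offset and apply a random map independently to each block. This produces jointly stationary processes. Conditioning on the offset, or dropping incomplete blocks at the ends of a window, changes a mutual information by a bounded amount and does not affect rates.

### A. Rate distortion

Fix a distortion measure $d:\mathcal X\times\mathcal Y\to[0,1]$, and let $d_n(x^n,y^n)=\frac1n\sum_i d(x_i,y_i)$. For an ergodic source, the rate-distortion function is the infimum of $\bar I(X;Y)$ over stationary pairs with $\mathbb E d(X_0,Y_0)\le D$ [15].

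The Ornstein distance $\bar d(\mu,\nu)$ is the least value of $\mathbb P(X_0\ne\tilde X_0)$ over stationary couplings of $X\sim\mu$ and $\tilde X\sim\nu$. Convergence in $\bar d$ implies convergence of block probabilities and, by Fano's inequality, of entropy rates. Shannon's distortion-rate function is continuous in this distance [16].

### B. Differential privacy

A mechanism is a channel $Q$ from $\mathcal X^n$ to $\mathcal Y^n$. It is $\varepsilon$-differentially private ($\varepsilon$-DP) if

$$
Q(y|x)\le e^{\varepsilon d_H(x,x')}Q(y|x')\qquad\text{for all }x,x',y. \tag{2}
$$

This is required on all inputs, including those of probability zero. Let $\Delta_n(\mu,\varepsilon)$ be the least expected distortion of such a mechanism. Mechanisms can be run on disjoint blocks, so $n\Delta_n$ is subadditive. Define

$$
\Delta(\mu,\varepsilon)=\lim_n\Delta_n(\mu,\varepsilon)=\inf_n\Delta_n(\mu,\varepsilon),\qquad
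\varepsilon_{\mathsf{DP}}(\mu,D)=\inf\{\varepsilon\ge0:\Delta(\mu,\varepsilon)\le D\}.
$$

A curator can choose among finitely many block mechanisms at negligible cost.

**Lemma 1** *Suppose each of $p$ mechanisms on $\mathcal X^L$ applies $\varepsilon$-DP mechanisms independently to disjoint blocks of length at most $n$. Let $c_j(x)$ be the expected distortion of the $j$-th on input $x$. For every $\eta>0$, some $(\varepsilon+\eta)$-DP mechanism has expected distortion at most $\min_jc_j(x)+\frac{2n\log p}{\eta L}$ on every $x$.*

*Proof:* One record changes $c_j$ by at most $n/L$. Choose $j$ with probability proportional to $\exp(-\eta Lc_j(x)/2n)$, and run mechanism $j$. The claims are the standard privacy and accuracy bounds for the exponential mechanism [11], followed by composition. ■

### C. Resilient information

Call a stationary pair $(X,Y)$ *$\varepsilon$-resilient* if

$$
\bar I(X;Y)-\bar I(X';Y)\le\varepsilon\,\mathbb P(X_0\ne X'_0) \tag{3}
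$$

for every $\mathcal X$-valued process $X'$ that is jointly stationary with $(X,Y)$. Let $\varepsilon_{\mathsf I}(\mu,D)$ be the infimum of the $\varepsilon\ge 0$ for which there is an $\varepsilon$-resilient pair with $X\sim\mu$ and $\mathbb E d(X_0,Y_0)\le D$. This is the quantity (1). Lemma 4 below shows that the infimum is attained when it is finite.

For a single block $X\in\mathcal X^n$ and a finite-valued $Y$, the corresponding defect is

$$
\Gamma_\varepsilon(X,Y)=\sup_{X'}\big\{I(X;Y)-I(X';Y)-\varepsilon\,\mathbb E d_H(X,X')\big\}.
$$

The supremum is over all editing rules $\Lambda(x'|x,y)$ with $x'\in\mathcal X^n$.

An *$\varepsilon$-subchannel* is a nonnegative function $f(y|x)$ that satisfies (2) and has $\sum_yf(y|x)\le1$ for all $x$.

### D. Classes of sources

A source is *positive* if $\mathbb P(X_0=a\mid X_i,\ i\ne0)>0$ almost surely for every letter $a$.

A process is *absolutely regular* if $\beta(g)\to0$ as $g\to\infty$. Here $\beta(g)$ is the supremum over $t$ of the total variation distance between the law of $(X_{\le t},X_{>t+g})$ and the product of its two marginals.

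We allow a finite period, and call a source *mixing* if it is ergodic and $\mu=\frac1p\sum_{j=1}^p\mu_j$, where each $\mu_j$ is absolutely regular and invariant under the shift by $p$. Every stationary absolutely regular source is mixing, with $p=1$. So is every hidden Markov source whose hidden chain is finite and irreducible. Such a source is positive if its emission probabilities are positive. Markov chains of any order with positive transition probabilities are positive and mixing.

For a class $\mathcal P$ of sources, define $\Delta(\mathcal P,\varepsilon)$ and $\varepsilon_{\mathsf{DP}}(\mathcal P,D)$ as above, using the worst expected distortion over $\mathcal P$, as in [1].

## III. General distortion measures

### A. A single block

We first relate the defect $\Gamma_\varepsilon$ to subchannels.

**Lemma 2** *Let $Q$ be the conditional law of a finite-valued $Y$ given $X\in\mathcal X^n$. Every $\varepsilon$-subchannel $f$ satisfies*

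$$
\Gamma_\varepsilon(X,Y)\le\mathbb E\log\frac{Q(Y|X)}{f(Y|X)}.
$$

*For some strictly positive $\varepsilon$-subchannel, the right side is at most $\Gamma_\varepsilon(X,Y)+\log2$.*

*Proof:* We have $I(X;Y)-I(X';Y)=H(Y|X')-H(Y|X)$. The first claim follows from

$$
H(Y|X')\le-\mathbb E\log f(Y|X')\le-\mathbb E\log f(Y|X)+\varepsilon\,\mathbb E d_H(X,X').
$$

For the second, let $W$ range over equal mixtures of an arbitrary channel and the channel with uniform output. Put

$$
F(\Lambda,W)=\mathbb E\big[-\log W(Y|X')-\varepsilon d_H(X,X')\big].
$$

This function is continuous, linear in $\Lambda$ and convex in $W$, on compact convex sets. For each $\Lambda$, mixing the law of $Y$ given $X'$ with the uniform law gives $\min_WF\le\Gamma_\varepsilon+H(Y|X)+\log2$. By the minimax theorem, a single $W$ satisfies this bound for all $\Lambda$. For that $W$,

$$
\max_\Lambda F(\Lambda,W)=-\mathbb E\log f(Y|X),\qquad f(y|x)=\min_{x'}W(y|x')e^{\varepsilon d_H(x,x')}.
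$$

The function $f$ is positive, satisfies (2), and is at most $W$. ■

The next lemma extracts a pointwise bound from an information inequality. The variables $S$ and $Y$ may be infinite sequences.

**Lemma 3** *Let $A$ be finite-valued, and put $\pi_a=\mathbb P(A=a|S)$ and $p_a=\mathbb P(A=a|S,Y)$. Fix $a\ne a'$ with $\pi_a,\pi_{a'}>0$ almost surely. Suppose that*

$$
I(A;Y|S)-I(A';Y|S)\le\varepsilon\,\mathbb P(A\ne A') \tag{4}
$$

*whenever $A'$ is obtained from $A$ by changing $a$ to $a'$ with a probability that depends on $(S,Y)$. Then $p_a/\pi_a\le e^\varepsilon p_{a'}/\pi_{a'}$ almost surely.*

*Proof:* Otherwise there are $\varepsilon'>\varepsilon$ and $\gamma>0$ for which the event

$$
B=\{p_a/\pi_a>e^{\varepsilon'}p_{a'}/\pi_{a'},\ \ \pi_{a'}\ge\gamma\}
$$

has positive probability. On $B$, change $a$ to $a'$ with probability $t\in(0,1)$. Then $\mathbb P(A\ne A')=t\,\mathbb E[\mathbf 1_Bp_a]>0$.

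By concavity, the change of entropy along a segment is at most the derivative at its start and at least the derivative at its end. Hence

$$
\begin{aligned}
H(A'|S)-H(A|S)&\le t\,\mathbb E\Big[\mathbf 1_Bp_a\log\frac{\pi_a}{\pi_{a'}}\Big],\\
H(A'|S,Y)-H(A|S,Y)&\ge t\,\mathbb E\Big[\mathbf 1_Bp_a\log\frac{(1-t)p_a}{p_{a'}+tp_a}\Big].
\end{aligned}
$$

Subtracting and using the definition of $B$ gives

$$
I(A;Y|S)-I(A';Y|S)\ge\mathbb P(A\ne A')\log\frac{1-t}{e^{-\varepsilon'}+t/\gamma}.
$$

For small $t$ this contradicts (4). ■

**Theorem 1** *Let $X$ have full support on $\mathcal X^n$, and let $Y$ be the output of a mechanism $Q$. Then $Q$ is $\varepsilon$-DP if and only if*

$$
I(X;Y)-I(X';Y)\le\varepsilon\,\mathbb E d_H(X,X')
$$

*for every $X'\in\mathcal X^n$ jointly distributed with $(X,Y)$.*

*Proof:* If $Q$ is $\varepsilon$-DP, take $f=Q$ in Lemma 2. Conversely, apply Lemma 3 with $A=X$, constant $S$, and neighboring words $a,a'$. In this case $p_a/\pi_a=Q(Y|a)/P_Y(Y)$. ■

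The editor's access to $Y$ is what produces a worst-case bound: it can concentrate its edits on an unlikely output with a large likelihood ratio.

### B. From blocks to processes

The following is an analogue of the Wyner–Ziv lower bound on the rate-distortion function of a source with memory [17].

**Lemma 4** *A stationary pair is $\varepsilon$-resilient if and only if*

$$
\Gamma_\varepsilon(X^n,Y^n)\le H(X^n)-n\bar H(X)\qquad\text{for all }n. \tag{5}
$$

*Consequently, suppose $\bar d(\nu_k,\mu)\to0$, $\varepsilon_k\to\varepsilon$ and $D_k\to D$. If each $\nu_k$ has an $\varepsilon_k$-resilient pair with distortion at most $D_k$, then $\mu$ has an $\varepsilon$-resilient pair with distortion at most $D$.*

*Proof:* The right side of (5) is $o(n)$, so (5) implies (3).

Conversely, apply an editing rule $\Lambda$ independently to blocks of length $n$ at a random offset. Given the offset, let $(U,V,U')$ be one block of $(X,Y,X')$, and let $(\mathbf U,\mathbf V,\mathbf U')$ be $k$ consecutive blocks.

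The quantity $kH(U|V)-H(\mathbf U|\mathbf V)$ is the conditional relative entropy between $P_{\mathbf U|\mathbf V}$ and the product of the kernels $P_{U|V}$. Given $\mathbf V$, the edit maps these two laws to $P_{\mathbf U'|\mathbf V}$ and the product of the kernels $P_{U'|V}$. Data processing therefore gives

$$
kH(U'|V)-H(\mathbf U'|\mathbf V)\le kH(U|V)-H(\mathbf U|\mathbf V).
$$

Together with $H(\mathbf U')\le kH(U')$, this yields

$$
I(\mathbf U;\mathbf V)-I(\mathbf U';\mathbf V)\ge k\big[I(U;V)-I(U';V)\big]-\big[kH(U)-H(\mathbf U)\big]. \tag{6}
$$

Divide by $k$ and let $k\to\infty$. By (3), the limit of the left side is at most $\varepsilon\,\mathbb E d_H(U,U')$. This proves (5).

For the last claim, take a weakly convergent subsequence of the pairs. For fixed $n$ and $\Lambda$, the expression in the definition of $\Gamma_\varepsilon$ is continuous in $\varepsilon$ and the block law. The entropy rates of the sources converge, so (5) passes to the limit. ■

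**Lemma 5** *Let $(X,Y)$ be stationary. Suppose that, given $X$ and a random offset, the blocks of $Y$ are drawn independently from the corresponding blocks of $X$ by an $\varepsilon$-subchannel $f$ that has total mass one on every block that occurs. Then $(X,Y)$ is $\varepsilon$-resilient. In particular, $\varepsilon_{\mathsf I}(\mu,D)\le\varepsilon_{\mathsf{DP}}(\mu,D)$ for every source.*

*Proof:* Given $X'$, place it and the offset on a common space with $(X,Y)$, and condition on the offset. On $k$ complete blocks, the product of $k$ copies of $f$ is an $\varepsilon$-subchannel and is the conditional law of the output. Lemma 2 gives $\Gamma_\varepsilon\le0$ for these blocks. Averaging over the offset and letting $k\to\infty$ proves (3).

If $\Delta(\mu,\varepsilon)\le D$, apply this to optimal mechanisms of growing block length, and take a limit by Lemma 4. ■

### C. Positive mixing sources

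**Theorem 2** *For every positive mixing source $\mu$, every distortion measure $d:\mathcal X\times\mathcal Y\to[0,1]$ and every $D$,*

$$
\varepsilon_{\mathsf{DP}}(\mu,D)=\varepsilon_{\mathsf I}(\mu,D).
$$

The first step of the proof follows the idea of Lanford and Ruelle [18] that a variational condition on entropy rates can be tested by widely separated local changes. The conditional entropies that arise are erasure entropies [19].

*Proof:* By Lemma 5, it suffices to take an $\varepsilon$-resilient pair $(X,Y)$ with distortion at most $D$ and show that $\varepsilon_{\mathsf{DP}}(\mu,D)\le\varepsilon$.

*Step 1: one site.* Let $A=X_0$ and $S=(X_i)_{i\ne0}$. We claim that (4) holds. First suppose that the rule producing $A'$ depends only on coordinates within distance $r$ of the origin. Fix $N>r$. Form $X'$ by applying the shifted rule independently at the sites of a grid with spacing $N$ and random offset. Then $\mathbb P(X_0\ne X'_0)=\mathbb P(A\ne A')/N$.

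Condition on the offset. Let $J$ be the set of grid sites in $[N,L-N]$, and let $V$ be the restriction of $X$ to $[1,L]\setminus J$. As $L\to\infty$,

$$
I(X^L;Y^L)-I(X'^L;Y^L)=I(X_J;Y^L|V)-I(X'_J;Y^L|V)+O(1).
$$

Let $S_{(N)}$ and $Y_{(N)}$ be the restrictions of $S$ and $Y$ to $|i|<N$. The chain rule and stationarity give

$$
\begin{aligned}
H(X_J|V)&\ge|J|\,H(A|S),& H(X_J|V,Y^L)&\le|J|\,H(A|S_{(N)},Y_{(N)}),\\
H(X'_J|V)&\le|J|\,H(A'|S_{(N)}),& H(X'_J|V,Y^L)&\ge|J|\,H(A'|S,Y).
\end{aligned}
$$

The last inequality uses $N>r$: the edited letters at grid sites other than $i$ are generated from $(X_j)_{j\ne i}$, $Y$, and independent randomness.

Since $|J|/L\to1/N$, resilience implies

$$
H(A|S)-H(A|S_{(N)},Y_{(N)})-H(A'|S_{(N)})+H(A'|S,Y)\le\varepsilon\,\mathbb P(A\ne A').
$$

Letting $N\to\infty$ gives (4), by martingale convergence. An arbitrary rule is an $L^1$ limit of rules with finite windows, so (4) extends to it by Fano's inequality.

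*Step 2: a private channel on infinite sequences.* Let $Q(\cdot|x)$ be a regular conditional law of the process $Y$ given $X=x$. In the notation of Lemma 3, the ratio $p_a/\pi_a$ is the density of the law of $Y$ given $(A=a,S)$ with respect to its law given $S$. By positivity, that lemma applies to all pairs of letters, and by stationarity it applies at every site. Thus, for almost every $x$,

$$
Q(\cdot|x)\le e^\varepsilon Q(\cdot|x')\qquad\text{whenever }x'\text{ differs from }x\text{ at one site}. \tag{7}
$$

Let $\mathcal E$ be the set of $(x,y)$ with $\limsup_nd_n(x^n,y^n)\le D$. By the ergodic theorem it has some probability $q>0$. It is shift invariant and $\mu$ is ergodic, so its sections satisfy $Q(\mathcal E_x|x)=q$ for almost every $x$. Changing finitely many letters of $x$ does not change $\mathcal E_x$.

Positivity also implies that the sequences within one edit of a null set form a null set. Removing countably many null sets, we obtain a set $\Omega$ of full measure, closed under finite edits, on which (7) and $Q(\mathcal E_x|x)=q$ hold. For $x\in\Omega$, put

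$$
Q^*(\cdot|x)=Q(\cdot\cap\mathcal E_x|x)/q.
$$

This channel satisfies (7) throughout $\Omega$. For fixed $\eta>0$, it also satisfies

$$
h_n(x):=Q^*\big(d_n(x^n,Y^n)>D+\eta\,\big|\,x\big)\longrightarrow0\qquad(x\in\Omega). \tag{8}
$$

*Step 3: a finite mechanism.* Define $M_j$ on $\mathcal X^n$ as follows. Draw $\tilde X\sim\mu_j$ independently of the data, and overwrite its coordinates $1,\dots,n$ with the input. Pass the resulting sequence $Z$ through $Q^*$ and publish $Y^n$.

Almost surely $\tilde X\in\Omega$, and then $Z\in\Omega$ for every input. Hence $M_j$ is a mixture of $\varepsilon$-DP mechanisms and is $\varepsilon$-DP.

Suppose the input is $X^n$, with $X\sim\mu_j$. The laws of

$$
(X_{\le-g},X^n,X_{>n+g})\qquad\text{and}\qquad(\tilde X_{\le-g},X^n,\tilde X_{>n+g})
$$

are within $2\beta(g)$ and $\beta(g)$, respectively, of the product of their three common marginals.

Let $x^\circ$ denote $x$ with the $2g$ omitted coordinates set to a fixed letter. The laws of $X^\circ$ and $Z^\circ$ are therefore within $3\beta(g)$. By (7) for $Q^*$, the numbers $h_n(x)$ and $h_n(x^\circ)$ are within a factor $e^{2g\varepsilon}$. It follows that

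$$
\mathbb E h_n(Z)\le\mathbb E\min\{1,e^{2g\varepsilon}h_n(Z^\circ)\}\le3\beta(g)+e^{4g\varepsilon}\,\mathbb E h_n(X).
$$

Choose $g$ large, and then use (8) to choose a large multiple $n$ of $p$. For every $j$, the mechanism $M_j$ then has expected distortion at most $D+2\eta$ under $\mu_j$.

Apply each $M_j$ to consecutive blocks of a long database, and select among them by Lemma 1. This gives $\Delta(\mu,\varepsilon')\le D+2\eta$ for every $\varepsilon'>\varepsilon$. Since $\eta$ is arbitrary, $\varepsilon_{\mathsf{DP}}(\mu,D)\le\varepsilon$. ■

For an i.i.d. source with full support, the right side of (5) vanishes. Theorem 1 with $n=1$ then reduces (1) to the single-letter problem of [1]. The formula also determines the risk for mixing sources that are not positive, and for compact classes of positive mixing sources.

**Corollary 1** *(a) Let $\mu$ be mixing, and obtain $\mu^\tau$ by replacing each letter independently, with probability $\tau$, by a uniform letter. Then*

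$$
\varepsilon_{\mathsf{DP}}(\mu,D)=\lim_{\eta\downarrow0}\ \limsup_{\tau\downarrow0}\ \varepsilon_{\mathsf I}(\mu^\tau,D+\eta).
$$

*(b) If $\mathcal P$ is a weakly compact class of positive mixing sources, then $\varepsilon_{\mathsf{DP}}(\mathcal P,D)=\sup_{\mu\in\mathcal P}\varepsilon_{\mathsf I}(\mu,D)$.*

*Proof:* (a) A curator can add the noise itself, so $\Delta(\mu,\varepsilon)\le\Delta(\mu^\tau,\varepsilon)+\tau$. The distortion of a fixed mechanism is continuous in $\tau$, so $\limsup_{\tau\downarrow0}\Delta(\mu^\tau,\varepsilon)\le\Delta(\mu,\varepsilon)$. These two facts give the identity with $\varepsilon_{\mathsf{DP}}$ on the right. Each $\mu^\tau$ is positive and mixing, so Theorem 2 applies.

(b) Theorem 2 shows that the supremum is a lower bound. Let $\varepsilon$ exceed it, and let $\eta>0$. Each $\mu\in\mathcal P$ has an $\varepsilon$-DP mechanism with distortion below $D+\eta$ on a neighborhood of $\mu$. Take a finite subcover and apply Lemma 1. ■

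### D. Arbitrary stationary sources

Without positivity or mixing, (1) still has an exact operational meaning.

**Theorem 3** *For every stationary source $\mu$, every distortion measure $d:\mathcal X\times\mathcal Y\to[0,1]$ and every $D$,*

$$
\varepsilon_{\mathsf I}(\mu,D)\le\varepsilon_{\mathsf{DP}}(\mu,D)\le2\,\varepsilon_{\mathsf I}(\mu,D). \tag{9}
$$

*Moreover, with the infimum taken over stationary sources $\nu$,*

$$
\varepsilon_{\mathsf I}(\mu,D)=\lim_{\eta\downarrow0}\ \inf_{\bar d(\nu,\mu)\le\eta}\varepsilon_{\mathsf{DP}}(\nu,D+\eta). \tag{10}
$$

*Proof:* The limit in (10) exists by monotonicity. Lemma 5 gives the first inequality in (9). Applying it to $\nu$ and using the last claim of Lemma 4 gives "$\le$" in (10).

For the other directions, take an $\varepsilon$-resilient pair with distortion at most $D$, and fix $\eta\in(0,1/2)$. Let $Q$ be the law of $Y^n$ given $X^n$. By Lemmas 2 and 4, some positive $\varepsilon$-subchannel $f$ satisfies

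$$
\mathbb E\log\frac{Q(Y^n|X^n)}{f(Y^n|X^n)}\le e_n:=H(X^n)-n\bar H(X)+\log2=o(n). \tag{11}
$$

*The factor of two.* Let $M(y|x)=f(y|x)e^{-\eta nd_n(x,y)}/Z(x)$, where $Z(x)$ normalizes. This mechanism is $2(\varepsilon+\eta)$-DP. For $x$ of positive probability, two applications of Jensen's inequality and $\sum_yf(y|x)\le1$ give

$$
\eta n\sum_yM(y|x)d_n(x,y)\le-\log Z(x)\le\sum_yQ(y|x)\Big[\log\frac{Q(y|x)}{f(y|x)}+\eta nd_n(x,y)\Big].
$$

The expected distortion is thus at most $D+e_n/(\eta n)$. Letting $n\to\infty$ and then $\eta\to0$ proves (9).

*A nearby source.* Put $s_n=\sqrt{n(e_n+1)}$ and

$$
Q'(y|x)=Q(y|x)\,\mathbf 1\{Q(y|x)\le e^{s_n}f(y|x)\},
$$

with $Q'=0$ on inputs of probability zero. The logarithm in (11) has negative part of mean at most one, because $\mathbb E[f/Q]\le1$. By Markov's inequality, the mass removed is on average at most $(e_n+1)/s_n=o(1)$. Define

$$
m(x)=\sum_yQ'(y|x),\qquad \chi(x)=1-m(x)+\sum_yQ'(y|x)d_n(x,y).
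$$

Then $\mathbb E\chi(X^n)\le D+o(1)$.

Scan $\mathcal X^n$ in order of increasing $\chi$, keeping each word that is at distance more than $\eta n$ from all words already kept. Call the resulting code $\mathcal C$. Every $x$ has a codeword $c(x)$ with $d_H(x,c(x))\le\eta n$ and $\chi(c(x))\le\chi(x)$.

Let $\nu$ be the source obtained by applying $c(\cdot)$ to blocks of $X$ at a random offset. Then $\bar d(\nu,\mu)\le\eta$.

*A mechanism for the code.* Put

$$
\phi(t)=\frac{1-\eta}{1+\eta e^{(\varepsilon+\eta)t}},\qquad
M(y|x)=\max_{c\in\mathcal C}Q'(y|c)\,\phi\big(d_H(x,c)\big).
$$

For $m\in[0,1]$, both $\log\phi$ and $\log(1-m\phi)$ are $(\varepsilon+\eta)$-Lipschitz, and $1-m\phi\ge\eta$. In particular, each $M(y|\cdot)$ satisfies (2) with parameter $\varepsilon+\eta$. We give the remaining mass to a new output $\perp$, and must check that this mass is positive and changes slowly.

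A codeword at distance $t\ge\eta n/3$ from $x$ contributes at most

$$
e^{s_n}f(y|c)\,\eta^{-1}e^{-(\varepsilon+\eta)t}\le\zeta_nf(y|x),\qquad \zeta_n=\eta^{-1}e^{s_n-\eta^2n/3}\to0.
$$

Let $x,x'$ be neighbors and let $n$ be large. At most one codeword $c$ is at distance less than $\eta n/3$ from either of them. If there is none, let $c$ be any codeword. For $z\in\{x,x'\}$,

$$
m(c)\phi(d_H(z,c))\le\sum_yM(y|z)\le m(c)\phi(d_H(z,c))+\zeta_n.
$$

So $M(\perp|z)$ equals $1-m(c)\phi(d_H(z,c))$ times a factor in $[1-\zeta_n/\eta,1]$. For large $n$, $M$ is therefore an $(\varepsilon+2\eta)$-DP channel. Publish a fixed word in place of $\perp$.

On a codeword $c$ we have $M(y|c)\ge\phi(0)Q'(y|c)\ge(1-2\eta)Q'(y|c)$, so the expected distortion is at most $\chi(c)+2\eta$. Selecting among the $n$ offsets by Lemma 1 gives $\Delta(\nu,\varepsilon+3\eta)\le D+3\eta$. Letting $\eta\to0$ proves "$\ge$" in (10). ■

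Thus the coding theorem holds at $(\mu,D)$ exactly when a vanishing change of the source and the distortion level cannot lower the risk. For positive mixing sources no such change helps, even one that introduces dependence of arbitrarily long range.

## IV. Hamming distortion

In this section $\mathcal X=\mathcal Y=\{0,1\}$ and $d(x,y)=\mathbf 1(x\ne y)$. Both examples concatenate independent blocks with a common law, at a uniformly random offset. Such a source is hidden Markov with an irreducible hidden chain, and is therefore mixing. Conditioning on the offset and on the other blocks shows that $\Delta(\mu,\varepsilon)$ is at least the optimal $\varepsilon$-DP distortion for one block.

### A. Repeated bits

**Theorem 4** *Let $\mu$ consist of independent fair bits, each written twice, at a random offset. Under Hamming distortion, for $0<D<1/2$,*

$$
\varepsilon_{\mathsf{DP}}(\mu,D)=\log\frac1{2D},\qquad
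\varepsilon_{\mathsf I}(\mu,D)=\frac12\log\frac{1-D}{D}.
$$

*The first is strictly larger, and the ratio tends to $2$ as $D\to0$. The map $\nu\mapsto\varepsilon_{\mathsf{DP}}(\nu,D)$ is discontinuous at $\mu$ in the distance $\bar d$.*

*Proof:* Consider one pair and one of its output positions. Let $p_0,p_1,p_2$ be the probabilities of output $1$ on inputs $00,01,11$. The error probability is

$$
\tfrac12\big(p_0+1-p_2\big)\ge\tfrac12e^{-\varepsilon}\big(p_1+1-p_1\big)=\tfrac12e^{-\varepsilon}.
$$

To attain this, publish $11$ with probability $e^{-\varepsilon}/2$, $1/2$ or $1-e^{-\varepsilon}/2$ when the input has weight $0$, $1$ or $2$, and publish $00$ otherwise. This is $\varepsilon$-DP because $2-e^{-\varepsilon}\le e^\varepsilon$. Lemma 1 selects the offset, which proves the first formula.

Next, let $f(y|x)=e^{-\varepsilon d_H(x,y)}/(1+e^{-2\varepsilon})$ for $y\in\{00,11\}$, and let it vanish otherwise. Its mass is one on $00$ and $11$, and is $1/\cosh\varepsilon\le1$ on the other inputs. Lemma 5 gives an $\varepsilon$-resilient pair with distortion $1/(1+e^{2\varepsilon})$.

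Conversely, take any $\varepsilon$-resilient pair. The offset is almost surely a function of $X$, so we may align the blocks in the proof of Lemma 4 with the repeated bits. The last bracket in (6) then vanishes, and $\Gamma_\varepsilon\le0$ for one block. By Lemma 3 with parameter $2\varepsilon$, the output laws given $00$ and $11$ are within a factor $e^{2\varepsilon}$. Each output letter is therefore wrong with probability at least $1/(1+e^{2\varepsilon})$. This proves the second formula.

The strict inequality is equivalent to $4D(1-D)<1$. Discontinuity follows by applying (10) at a distortion slightly below $D$. ■

Positivity therefore cannot be dropped from Theorem 2. A mechanism must produce some output on the forbidden pair $01$, and this constrains its behavior on $00$ and $11$. After the source is moved onto a code, the mechanism can instead fail gradually as its input leaves the code.

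### B. A gap that extra distortion does not close

For repeated bits, the ratio approaches two only when both distortions vanish. In the next example, the distortion allowed by (1) is arbitrarily small while the true distortion stays above a fixed constant.

**Theorem 5** *For every integer $b\ge29$ there is $c>0$ with the following property. For every $\alpha>0$, some binary mixing hidden Markov source $\mu$ satisfies, under Hamming distortion,*

$$
\varepsilon_{\mathsf I}(\mu,\alpha)\le\tfrac12\log(20b),\qquad
\varepsilon_{\mathsf{DP}}(\mu,c)\ge\log(b/28).
$$

The source is built from the mod-2 homology cover of a graph, a construction used in metric geometry [20]. The proof borrows the depth-first search method for finding long paths [21] and Fisher's bound on Ising correlations by self-avoiding paths [22].

*Proof:* Put $\kappa=1/(2e^3b^2)$. For every $g\ge3$ there are arbitrarily large connected $b$-regular graphs $G$, on $N$ vertices, with girth at least $g$, in which every set of $1\le s\le\kappa N$ vertices spans fewer than $2s$ edges.

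Indeed, in the random pairing model the girth condition holds with probability bounded away from zero [23]. The expected number of $s$-sets violating the second condition is at most

$$
\binom Ns\binom{bs}{2s}(2s/N)^{2s}\le(e^3b^2s/N)^s,
$$

and the sum over $s\le\kappa N$ tends to zero. If necessary, pass to a connected component, which has more than $\kappa N$ vertices and inherits both conditions.

Put a midpoint on each edge of $G$, and call the vertices and midpoints *nodes*. There are $n=bN$ half-edges, and we regard $x\in\{0,1\}^n$ as a set of them. Let $\partial x$ be its set of nodes of odd degree. Fix a vertex $v_0$ and put $T(x)=\partial x\oplus\{v_0\}$, where $\oplus$ is symmetric difference. The set $T(x)$ has odd size.

Let $\mathcal A$ consist of the words for which $T(x)$ is a single vertex of $G$. Call that vertex the *token* $v(x)$. The blocks of $\mu$ are uniform on $\mathcal A$.

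Flipping both halves of an edge at the token moves the token across that edge. These moves make $\mathcal A$ a $b$-regular graph $\mathcal G$. Each edge of $\mathcal G$ has a *middle word*, obtained by flipping only the half-edge at the token. It is at Hamming distance one from both ends.

*The lower bound on $\varepsilon_{\mathsf{DP}}$.* Let $m=\lfloor\kappa N/2\rfloor$. We claim that every nonempty subgraph of $\mathcal G$ with minimum degree at least $8$ contains two words at distance $2m$.

Start a stack with any word of the subgraph. If the top word has a neighbor in the subgraph whose token has not been visited, push that neighbor. Otherwise pop the top word and call its token finished. A finished vertex has at least $8$ visited neighbors in $G$.

Suppose the stack never holds more than $m$ words. Stop when it empties or $m$ vertices are finished. If $k$ vertices are then finished, at most $2k\le\kappa N$ have been visited, and they span at least $4k$ edges. This contradicts the choice of $G$. So the stack reaches $m+1$ words. Their tokens trace a simple path with $m$ edges, which proves the claim.

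For an output $y$, consider the subgraph induced by the words of $\mathcal A$ at distance less than $m$ from $y$. By the claim, we can empty it by repeatedly removing a word of degree at most $7$. Hence its edges can be assigned to endpoints with at most $7$ edges per word.

This subgraph contains every edge whose middle word $z$ has $d_H(z,y)<m-1$. For an $\varepsilon$-DP mechanism $Q$, it follows that

$$
\sum_{\text{edges with }d_H(z,y)<m-1}Q(y|z)\le7e^\varepsilon\sum_{x\in\mathcal A}Q(y|x).
$$

Sum over $y$ and divide by the number $b|\mathcal A|/2$ of edges. For $e^\varepsilon=b/28$, this shows that on the middle word $z$ of a random edge, the output is at distance at least $m-1$ from $z$ with probability at least $1/2$.

A random endpoint of that edge is uniform on $\mathcal A$. By (2), on this input the output is at distance at least $m-2$ from the input with probability at least $e^{-\varepsilon}/2=14/b$. For large $N$, the distortion is therefore at least

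$$
\frac{14(m-2)}{b^2N}>\frac{6\kappa}{b^2}=:c.
$$

*The upper bound on $\varepsilon_{\mathsf I}$.* Let $t=(20b)^{-1/2}$. For distinct nodes $a,a'$, let $K(a,a')$ be the sum of $t^{|\pi|}$ over self-avoiding paths $\pi$ between them, with length counted in half-edges. Counting paths gives

$$
\begin{aligned}
\sum_{\text{nodes }a'\ne a}K(a,a')&\le2t+\tfrac{2(1+t)}{19}\le\tfrac14&&\text{if }a\text{ is a midpoint},\\
\sum_{\text{vertices }a'\ne a}K(a,a')&\le\tfrac1{19}&&\text{if }a\text{ is a vertex}.
\end{aligned} \tag{12}
$$

For a set $T$ of nodes, put $Z(T)=\sum_{u:\,\partial u=T}t^{|u|}$ and $\rho(T)=Z(T)/Z(\emptyset)$. If $a\in T$, every $u$ with $\partial u=T$ contains a path from $a$ to another node of $T$. Removing that path gives

$$
\rho(T)\le\sum_{a'\in T\setminus\{a\}}K(a,a')\,\rho(T\setminus\{a,a'\}). \tag{13}
$$

Choose $a$ to be a midpoint whenever $T$ contains one. Induction with (12) then gives $\rho(T)\le4^{-|T|/2}$ for sets of even size.

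Let $B$ be the matrix on vertices with zero diagonal and entries $B(v,v')=\rho(\{v,v'\})$. Its row sums are at most $1/19$. The map $w\mapsto\mathbf 1-Bw$ is thus a contraction of $[0,1]^N$. Let $w$ be its fixed point, and define

$$
f(y|x)=w_{v(y)}\,t^{d_H(x,y)}/Z(\emptyset)\quad(y\in\mathcal A),
$$

with $f(y|x)=0$ for other $y$. This satisfies (2) with $\varepsilon=\frac12\log(20b)$, and

$$
\sum_yf(y|x)=\sum_vw_v\,\rho\big(T(x)\oplus\{v\}\big).
$$

If $x\in\mathcal A$, the sum is one by the choice of $w$. If $T(x)$ is a single midpoint, it is at most $1/4$. If $|T(x)|=2k+1\ge3$, the terms with $v\in T(x)$ total at most $(2k+1)4^{-k}$. By (13) with $a=v$, and then (12), the other terms total at most $\frac14(2k+1)4^{-k}$. The sum is then at most $15/16$. So $f$ is a subchannel with mass one on $\mathcal A$.

It remains to bound the distortion on an input $x\in\mathcal A$. The error $u=x\oplus y$ is an edge-disjoint union of cycles and a possibly empty path from $v(x)$ to $v(y)$.

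It contains a given cycle $C$ with probability at most $t^{|C|}$, since removing $C$ preserves the token and divides the probability by $t^{|C|}$. Given a path $\pi$ from $v(x)$ to a vertex $v$, the probability that $v(y)=v$ and $u\supseteq\pi$ is at most $t^{|\pi|}$, since $\partial(u\setminus\pi)=\emptyset$ and $w_v\le1$.

There are at most $b^k$ paths with $k$ full edges from $v(x)$, and at most $b^k$ cycles with $k$ full edges through any half-edge. Therefore

$$
\mathbb E|u|\le\sum_{k\ge1}2k\,20^{-k}+n\sum_{k\ge g}20^{-k}\le1+2n\,20^{-g}.
$$

For large $g$ and $N$ this is at most $\alpha n$. Lemma 5 completes the proof. ■

As $b\to\infty$, the ratio of the two bounds tends to two. By (10), sources arbitrarily close to $\mu$ can be published with distortion $2\alpha$ at risk about $\frac12\log b$. For $\mu$ itself, nearly twice that risk is needed to reach the fixed distortion $c$.

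## V. Conclusion

For positive mixing sources on finite alphabets, the optimal pure differential privacy risk is given by the information formula (1). For every stationary source, the formula gives the risk after a vanishing perturbation and determines the unperturbed risk within a factor of two. Sources with forbidden patterns show that this factor is sharp. Such patterns arise whenever records obey exact consistency rules, and our examples show that the risk computed from such a model can differ substantially from that of arbitrarily close models.

Like Shannon's formula for sources with memory, (1) is an optimization over processes. We have not obtained a closed form for general Markov chains, and our mechanisms use a trusted curator and are not claimed to be efficient. We do not know whether positivity alone suffices in Theorem 2. Its proof uses the fact that an interval has a boundary of bounded size, so random fields would require another argument. It would also be interesting to find the analogue of resilience for $(\varepsilon,\delta)$-differential privacy.
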